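\documentclass[leqno]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\title{Generalized Network Tomography via Univariate Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Generalized network tomography asks for the delay distribution of every link of a network when each path can be sampled only on its own. Thoppe showed that generalized hyperexponential link distributions can be recovered to any accuracy by solving one polynomial system per path, provided that the columns of the path-link matrix are pairwise linearly independent, the weights are generic, and the solution sets obey a separation condition. We give a short proof of this theorem. After an affine change of unknowns, each system merely asks for the factorizations of one univariate polynomial into factors of equal degree. This fact replaces the determinant evaluations, the coefficient expansion and the algebraic geometry of the original proof. It also yields the exact number of solutions and shows that genericity is not needed. Alternatively, for generic weights, a greatest common divisor computation dispenses with the separation condition.
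\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{NETWORK TOMOGRAPHY VIA FACTORIZATION}{NETWORK TOMOGRAPHY VIA FACTORIZATION}

\section{Introduction}
The delay along a path of a communication network is easy to measure, while the delays on its individual links usually are not. Network tomography, initiated by Vardi \cite{Vardi96} for traffic volumes, treats such situations through the model $Y = AX.$ Here $A$ is a known binary matrix, $Y$ is observed, and the distributions of the independent components of $X$ are sought.

What can be inferred depends on how $Y$ is observed. If its joint distribution is available, as with multicast probes, one can exploit the dependence between paths; see \cite{Chen10} for general identifiability results and \cite{Smith20} for a method based on joint cumulants. Asynchronous unicast probes reveal only the marginal distributions of $Y,$ and a model for the links must make up for the loss. Xia and Tse \cite{Xia06} studied inference from route delays when link delays are exponential or mixtures of exponentials. Thoppe \cite{Thoppe12a, Thoppe12}, who named the unicast problem generalized network tomography, worked with generalized hyperexponential (GH) distributions. These are dense among the distributions on the positive half-line \cite{Botta86}.

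The main result of \cite{Thoppe12}, developed through Section~4 of that paper, is that its distribution tomography (DT) scheme recovers all the GH link distributions to any accuracy, with high probability. The scheme attaches to each path an elementary polynomial system (EPS), finds all its solutions, and matches these across paths. Nearly all the effort goes into understanding the EPS, which takes three appendices. The first evaluates generalized Cauchy determinants, and the second proves a coefficient expansion by induction. The third evaluates a Jacobian determinant and then invokes B\'ezout's theorem, generic smoothness and the generic constancy of root counts. The inverse function theorem finally handles the sampling error. We know of no other proof.

Our proof rests on one observation. In the variable $s = 1/t,$ the moment generating function of a link is a known function times a \emph{monic polynomial of fixed degree}, and this polynomial is an affine encoding of the unknown weights. Along a path the polynomials multiply. Solving the EPS therefore means dealing out the roots of one known polynomial among the links of the path. This describes all solutions at once, and their stability is just the continuity of roots. We obtain Thoppe's theorem, for the same algorithm, without its genericity assumption (Theorem~\ref{thm:main}). The same description shows that the separation condition assumed in \cite{Thoppe12} typically fails once two paths share two links, and it suggests an estimator that does not need this condition (Theorem~\ref{thm:gcd}).

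The model, the EPS, the matching and clustering rules and the use of Hoeffding's inequality are all from \cite{Thoppe12}. The closest precedent for our observation is Section~5 of that paper, where exponential links with unknown means lead to a product of linear factors. The algebra we use is classical. In particular, the regularity argument in Lemma~\ref{lem:regular} is a form of the fact that the Jacobian of polynomial multiplication is the resultant; see, e.g., \cite[Lemma~2.6]{Bhargava21}.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:DT} contains the entire proof. Section~\ref{sec:gcd} is a complement on the separation condition. Two examples and some closing remarks follow in Sections~\ref{sec:examples} and \ref{sec:disc}.

\section{Model and Problem Description}
\label{sec:model}
We write $[n] = \{1, \ldots, n\},$ and $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms. As in \cite{Thoppe12}, the moment generating function (MGF) of a non-negative random variable $Z$ is $M_Z(t) = \mathbb{E}\, e^{-tZ}.$

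Fix $d \geq 1$ and known distinct rates $\lambda_1, \ldots, \lambda_{d+1} > 0.$ For $\alpha \in \mathbb{C}^d,$ put
\[
\alpha_{d+1} := 1 - \sum_{k=1}^{d} \alpha_k, \qquad M(\alpha; t) := \sum_{k=1}^{d+1} \alpha_k \frac{\lambda_k}{\lambda_k + t}.
\]
The link delays $X_1, \ldots, X_N$ are independent, with GH distribution functions
\begin{equation} \label{eq:GH}
F_j(u) = \sum_{k=1}^{d+1} w_{jk} \bigl(1 - e^{-\lambda_k u}\bigr), \qquad u \geq 0.
\end{equation}
The weights of each link are real, possibly negative, and sum to $1.$ The unknowns are the weight vectors $\mathbf{w}_j = (w_{j1}, \ldots, w_{jd}),$ and $M_{X_j}(t) = M(\mathbf{w}_j; t).$

Let $A = (a_{ij}) \in \{0,1\}^{m \times N}$ be the path-link matrix, with zero rows discarded. Path $i$ consists of the links $p_i := \{j : a_{ij} = 1\},$ has length $N_i := |p_i|$ and has delay $Y_i := \sum_{j \in p_i} X_j.$ The paths through link $j$ form the set $\mathcal{G}_j := \{i : a_{ij} = 1\}.$

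\begin{definition}
We call $A$ $1$-identifiable if the sets $\mathcal{G}_1, \ldots, \mathcal{G}_N$ are non-empty and pairwise distinct.
\end{definition}

For $N \geq 2,$ this says exactly that any two columns of $A$ are linearly independent.

For each $i,$ we observe IID samples $Y_{i1}, \ldots, Y_{iL}$ of $Y_i.$ Nothing is assumed about the dependence between samples of different paths. Choose any set $\tau_i$ of $dN_i$ distinct positive numbers, and define the exact and the empirical data
\[
\mathbf{v}_i := \bigl(M_{Y_i}(t)\bigr)_{t \in \tau_i}, \qquad
\hat{\mathbf{v}}_i := \Bigl(\frac{1}{L} \sum_{l=1}^{L} e^{-tY_{il}}\Bigr)_{t \in \tau_i}.
\]
Concatenating over $i$ gives $\mathbf{v}, \hat{\mathbf{v}} \in \mathbb{R}^D,$ where $D := d \sum_i N_i.$ By Hoeffding's inequality \cite{Hoeffding63}, the average of $L$ IID variables with values in $[0,1]$ differs from its mean by $\epsilon$ or more with probability at most $2e^{-2L\epsilon^2}.$ A union bound gives
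\begin{equation} \label{eq:hoeffding}
\Pr\{\|\hat{\mathbf{v}} - \mathbf{v}\|_\infty \geq \epsilon\} \leq 2D e^{-2L\epsilon^2}.
\end{equation}
The problem is to recover the weight vectors exactly from $\mathbf{v},$ and approximately from $\hat{\mathbf{v}}.$

\section{Distribution tomography scheme}
\label{sec:DT}
We first solve the polynomial system of a single path. We then compare the solutions across paths and prove the theorem.

\subsection{Factorization of elementary polynomial systems}
Fix a path $i$ and let $n := dN_i.$ For $\mathbf{y} = (y_t)_{t \in \tau_i} \in \mathbb{R}^n,$ consider the system
\begin{equation} \label{eq:EPS}
\prod_{j \in p_i} M(\mathbf{x}_j; t) = y_t, \qquad t \in \tau_i,
\end{equation}
in the unknown $\mathbf{x} = (\mathbf{x}_j)_{j \in p_i},$ whose \emph{blocks} $\mathbf{x}_j$ lie in $\mathbb{C}^d.$ This is the EPS; in \cite{Thoppe12} its equations are further recombined by an invertible matrix (see Lemma~\ref{lem:normal}). Denote its solution set by $V_i(\mathbf{y}),$ and put $V_i := V_i(\mathbf{v}_i)$ and $\hat{V}_i := V_i(\hat{\mathbf{v}}_i).$ Since the links are independent, $(\mathbf{w}_j)_{j \in p_i} \in V_i.$

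To solve \eqref{eq:EPS}, set
\[
z_k := -\frac{1}{\lambda_k}, \qquad Q(s) := \prod_{k=1}^{d+1} (s - z_k), \qquad P_\alpha(s) := \sum_{k=1}^{d+1} \alpha_k \frac{Q(s)}{s - z_k}.
\]

\begin{lemma} \label{lem:encode}
The map $\alpha \mapsto P_\alpha$ is an affine bijection from $\mathbb{C}^d$ onto the monic polynomials of degree $d,$ with inverse given by $\alpha_k = P_\alpha(z_k)/Q'(z_k).$ Moreover,
\begin{equation} \label{eq:key}
P_\alpha(1/t) = t\,Q(1/t)\, M(\alpha; t), \qquad t > 0.
\end{equation}
\end{lemma}
\begin{proof}
By Lagrange interpolation, each polynomial $P$ of degree at most $d$ is a unique linear combination of the polynomials $Q(s)/(s - z_k),$ with coefficients $P(z_k)/Q'(z_k).$ The sum of these coefficients is the coefficient of $s^d$ in $P.$ This proves the first claim. The second holds because $1/(t^{-1} - z_k) = t\lambda_k/(\lambda_k + t).$ \qquad
\end{proof}

Let $R_{\mathbf{y}}$ be the monic polynomial of degree $n$ such that
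\begin{equation} \label{eq:interp}
R_{\mathbf{y}}(1/t) = \bigl(t\,Q(1/t)\bigr)^{N_i} y_t, \qquad t \in \tau_i.
\end{equation}
Interpolating $R_{\mathbf{y}}(s) - s^n$ at the $n$ points $1/t$ shows that $R_{\mathbf{y}}$ exists, is unique, and is an affine function of $\mathbf{y}.$

Let $\Pi$ be the set of ordered partitions $\pi = (\pi_j)_{j \in p_i}$ of $[n]$ into sets of size $d.$ For $\pi \in \Pi$ and $\zeta \in \mathbb{C}^n,$ let $\mathbf{x}^\pi(\zeta)$ be the point $\mathbf{x}$ determined by
\[
P_{\mathbf{x}_j}(s) = \prod_{a \in \pi_j} (s - \zeta_a), \qquad j \in p_i.
\]
By Lemma~\ref{lem:encode}, it is well defined and continuous in $\zeta.$

\begin{lemma} \label{lem:factor}
A point $\mathbf{x}$ solves \eqref{eq:EPS} if and only if $\prod_{j \in p_i} P_{\mathbf{x}_j} = R_{\mathbf{y}}.$ Hence, if $\zeta$ lists the roots of $R_{\mathbf{y}}$ with multiplicity, in any order, then
\[
V_i(\mathbf{y}) = \{\mathbf{x}^\pi(\zeta) : \pi \in \Pi\}.
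\]
\end{lemma}
\begin{proof}
Multiply the equation indexed by $t$ by the positive number $(t\,Q(1/t))^{N_i}.$ By \eqref{eq:key} and \eqref{eq:interp}, the system then says that $\prod_j P_{\mathbf{x}_j}$ and $R_{\mathbf{y}}$ agree at the $n$ points $1/t.$ Both are monic of degree $n,$ so this happens exactly when they are equal. The second claim is unique factorization in $\mathbb{C}[s].$ \qquad
\end{proof}

Thus $V_i(\mathbf{y})$ is always finite, non-empty and invariant under permutations of the blocks. For the true weights and the exact data, we abbreviate
\begin{equation} \label{eq:R}
P_j := P_{\mathbf{w}_j}, \qquad R_i := R_{\mathbf{v}_i} = \prod_{j \in p_i} P_j.
\end{equation}
In particular, $V_i$ does not depend on $\tau_i.$ Its stability requires no regularity.

\begin{lemma} \label{lem:stable}
For every $\delta > 0$ there is an $\epsilon > 0$ such that, whenever $\|\mathbf{y} - \mathbf{v}_i\|_\infty < \epsilon,$ each point of $V_i(\mathbf{y})$ is at distance less than $\delta$ from a point of $V_i,$ and vice versa.
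\end{lemma}
\begin{proof}
Otherwise the conclusion fails, for some $\delta,$ along a sequence $\mathbf{y}^\nu \to \mathbf{v}_i.$ Let $\zeta^\nu$ list the roots of $R_{\mathbf{y}^\nu}.$ These polynomials are monic with bounded coefficients, so their roots are bounded, and we may assume that $\zeta^\nu \to \zeta.$ Passing to the limit in $R_{\mathbf{y}^\nu}(s) = \prod_a (s - \zeta_a^\nu)$ shows that $\zeta$ lists the roots of $R_i.$ Now $\mathbf{x}^\pi(\zeta^\nu) \to \mathbf{x}^\pi(\zeta)$ for each of the finitely many $\pi \in \Pi.$ By Lemma~\ref{lem:factor}, the conclusion holds for large $\nu,$ a contradiction. \qquad
\end{proof}

These three lemmas are all that the recovery argument uses. The next two connect them with \cite{Thoppe12}. The first identifies \eqref{eq:EPS} with the form of the EPS used there, and replaces Appendices A and B of that paper. Put $\Lambda_k(t) := (\lambda_k - \lambda_{d+1})t/(\lambda_k + t)$ and $\phi_{kq} := \lambda_{d+1}^{N_i - q}\Lambda_k^q$ for $k \in [d]$ and $q \in [N_i].$

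\begin{lemma} \label{lem:normal}
There is a unique polynomial map $\mathcal{E} = (h_{kq})$ such that, for all $t > 0,$
\begin{equation} \label{eq:normal}
(\lambda_{d+1} + t)^{N_i} \prod_{j \in p_i} M(\mathbf{x}_j; t) - \lambda_{d+1}^{N_i} = \sum_{k,q} h_{kq}(\mathbf{x})\, \phi_{kq}(t).
\end{equation}
The $n \times n$ matrix $T$ with entries $\phi_{kq}(t),$ $t \in \tau_i,$ is invertible. Hence \eqref{eq:EPS} is equivalent to $\mathcal{E}(\mathbf{x}) = T^{-1}\mathbf{c},$ where $c_t = (\lambda_{d+1} + t)^{N_i} y_t - \lambda_{d+1}^{N_i}.$
\end{lemma}
\begin{proof}
In the variable $s = 1/t,$ $\Lambda_k$ is a non-zero multiple of $1/(s - z_k).$ By partial fractions, the $\phi_{kq}$ are therefore a basis of the space of functions $U(s)/\prod_{k \leq d}(s - z_k)^{N_i}$ with $U$ a polynomial of degree less than $n.$ The left side of \eqref{eq:normal} equals $\prod_j (\lambda_{d+1} + \sum_{k \leq d} x_{jk}\Lambda_k) - \lambda_{d+1}^{N_i}.$ It lies in this space, with a numerator that is polynomial in $\mathbf{x},$ and $\mathcal{E}(\mathbf{x})$ is its coordinate vector. A member of the space with $n$ distinct positive zeros vanishes identically, so $T$ is invertible. \qquad
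\end{proof}

The second replaces Appendix C of \cite{Thoppe12}, and determines the number of solutions.

\begin{lemma} \label{lem:regular}
If $R_{\mathbf{y}}$ has simple roots, then \eqref{eq:EPS} has exactly $(dN_i)!/(d!)^{N_i}$ solutions, a multiple of $N_i!,$ and all are non-singular. The polynomial $R_i$ has simple roots for all $(\mathbf{w}_j)_{j \in p_i}$ in an open dense subset of $\mathbb{R}^n$ of full measure.
\end{lemma}
\begin{proof}
With simple roots, different $\pi \in \Pi$ give different solutions. Also, $|\Pi| = (dN_i)!/(d!)^{N_i}$ is $N_i!$ times the number of unordered partitions.

Take a vector in the kernel of the Jacobian at a solution $\mathbf{x}.$ The linear part of $\alpha \mapsto P_\alpha,$ which is injective, turns its blocks into polynomials $U_j$ of degree less than $d.$ By \eqref{eq:key} and the product rule, $\sum_j U_j \prod_{k \neq j} P_{\mathbf{x}_k}$ vanishes at the $n$ points $1/t.$ Its degree is less than $n,$ so it is zero. Evaluating it at the $d$ distinct roots of $P_{\mathbf{x}_j}$ shows that $U_j$ vanishes at all of them. Hence every $U_j$ is zero, and the kernel is trivial.

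Finally, the discriminant of $R_i$ is a polynomial in the weights. It is not the zero polynomial, since Lemma~\ref{lem:encode} lets us prescribe the roots. Its real zero set is therefore closed, nowhere dense and of measure zero. \qquad
\end{proof}

\subsection{Parameter matching and recovery}
Let $\mathcal{M}_i$ and $\hat{\mathcal{M}}_i$ be the sets of all blocks of points of $V_i$ and $\hat{V}_i,$ respectively. By Lemma~\ref{lem:factor},
\begin{equation} \label{eq:M}
\mathcal{M}_i = \{\alpha \in \mathbb{C}^d : P_\alpha \mbox{ divides } R_i\}.
\end{equation}
This set contains $\mathcal{W}_i := \{\mathbf{w}_j : j \in p_i\},$ and its other elements are spurious. Condition (4.19) of \cite{Thoppe12}, which we call the \emph{separation condition}, asks that a spurious element for one path not occur for another:
\begin{equation} \label{eq:sep}
(\mathcal{M}_i \setminus \mathcal{W}_i) \cap \mathcal{M}_{i'} = \emptyset \qquad \mbox{for all } i \neq i'.
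\end{equation}
The next lemma is Thoppe's two-stage matching rule.

\begin{lemma} \label{lem:match}
Suppose that $A$ is $1$-identifiable, the weight vectors are pairwise distinct, and \eqref{eq:sep} holds.
\begin{enumerate}[(a)]
\item If $|\mathcal{G}_j| \geq 2,$ then $\mathbf{w}_j$ is the only $\alpha$ with $\{i : \alpha \in \mathcal{M}_i\} = \mathcal{G}_j.$
\item If $\mathcal{G}_j = \{i\},$ then (a) applies to every other link of $p_i,$ and $\mathbf{w}_j$ is the only block that completes $(\mathbf{w}_k)_{k \in p_i \setminus \{j\}}$ to a point of $V_i.$
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\sigma(\alpha) := \{i : \alpha \in \mathcal{M}_i\},$ so that $\sigma(\mathbf{w}_k) \supseteq \mathcal{G}_k$ for every $k.$ If $|\sigma(\alpha)| \geq 2,$ then \eqref{eq:sep} puts $\alpha$ in $\mathcal{W}_i$ for every $i \in \sigma(\alpha).$ As the weight vectors are distinct, $\alpha = \mathbf{w}_k$ for a single $k,$ and $\sigma(\alpha) = \mathcal{G}_k.$ Taking $\alpha = \mathbf{w}_j$ gives $\sigma(\mathbf{w}_j) = \mathcal{G}_j.$ Conversely, $\sigma(\alpha) = \mathcal{G}_j$ gives $\alpha = \mathbf{w}_k$ with $\mathcal{G}_k = \mathcal{G}_j,$ so $k = j.$

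(b) For $k \in p_i \setminus \{j\},$ the set $\mathcal{G}_k$ contains $i$ and differs from $\{i\},$ so $|\mathcal{G}_k| \geq 2.$ A block $\alpha$ completes the tuple exactly when $P_\alpha \prod_{k \in p_i \setminus \{j\}} P_k = R_i,$ that is, when $P_\alpha = P_j.$ \qquad
\end{proof}

On empirical data, the DT scheme merges nearby blocks before it applies these rules. In view of Lemma~\ref{lem:normal}, the following is Algorithm~1 of \cite{Thoppe12}.

\begin{algorithm} \label{alg:DT}
\textbf{The DT scheme with tolerance $\delta$}

\noindent Phase 1. For each path $i,$ solve \eqref{eq:EPS} with $\mathbf{y} = \hat{\mathbf{v}}_i$ to obtain $\hat{V}_i$ and $\hat{\mathcal{M}}_i.$

\noindent Phase 2.
\begin{enumerate}
\item Relate two points of $\hat{\mathcal{U}} := \bigcup_i \hat{\mathcal{M}}_i$ if their distance is less than $2\delta.$ Should this relation fail to be transitive, decrease $\delta$ until it is.
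\item In all the sets $\hat{\mathcal{M}}_i$ and $\hat{V}_i,$ substitute for each block its equivalence class.
\item Using these sets in place of $\mathcal{M}_i$ and $V_i,$ assign a class to each link by rule (a) and then rule (b) of Lemma~\ref{lem:match}.
\end{enumerate}
\end{algorithm}

Let $\Delta > 0$ be the least distance between distinct points of the finite set $\mathcal{U} := \bigcup_i \mathcal{M}_i,$ with $\Delta = \infty$ if $|\mathcal{U}| = 1.$ We can now prove the main theorem. In \cite{Thoppe12} it is obtained under the further assumption that the weights on each path are generic.

\begin{theorem} \label{thm:main}
Suppose that $A$ is $1$-identifiable, the weight vectors are pairwise distinct, and \eqref{eq:sep} holds. Then the rules of Lemma~\ref{lem:match} recover every $\mathbf{w}_j$ from the exact data $\mathbf{v}.$ Further, for every $\delta \in (0, \Delta/4)$ and $\kappa \in (0,1)$ there is an $L_0$ such that, if $L \geq L_0,$ then with probability at least $1 - \kappa,$ Algorithm~\ref{alg:DT} assigns to every link $j$ the non-empty class
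\[
\{\hat{\alpha} \in \hat{\mathcal{U}} : \|\hat{\alpha} - \mathbf{w}_j\| < \delta\}.
\]
\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:match}. For the second, choose $\epsilon$ so that Lemma~\ref{lem:stable} holds for all paths, and let $L_0 := \log(2D/\kappa)/(2\epsilon^2).$ By \eqref{eq:hoeffding}, the event $\|\hat{\mathbf{v}} - \mathbf{v}\|_\infty < \epsilon$ has probability at least $1 - \kappa.$ Assume that it occurs.

By Lemma~\ref{lem:stable}, each $\hat{\alpha} \in \hat{\mathcal{U}}$ is at distance less than $\delta$ from a point $\rho(\hat{\alpha}) \in \mathcal{U},$ which is unique as $\Delta > 4\delta.$ By the same lemma, $\rho$ maps $\hat{\mathcal{M}}_i$ onto $\mathcal{M}_i$ and, acting on blocks, $\hat{V}_i$ onto $V_i.$ Points with the same image are less than $2\delta$ apart, while points with different images are more than $\Delta - 2\delta > 2\delta$ apart. So the relation in step 1 is transitive, and its classes are the fibres of $\rho.$ If we name each class by its image, the sets produced in step 2 are exactly $\mathcal{M}_i$ and $V_i.$ By Lemma~\ref{lem:match}, step 3 assigns $\rho^{-1}(\mathbf{w}_j)$ to link $j.$ \qquad
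\end{proof}

Accuracy of the weights gives accuracy of the distributions. Let $\hat{\mathbf{w}}_j$ be the real part of any member of the class assigned to $j,$ and define $\hat{F}_j$ from it by \eqref{eq:GH}. Then, for all $u \geq 0,$
\[
|\hat{F}_j(u) - F_j(u)| = \Bigl|\sum_{k=1}^{d} (\hat{w}_{jk} - w_{jk})\bigl(e^{-\lambda_{d+1}u} - e^{-\lambda_k u}\bigr)\Bigr| \leq \sqrt{d}\,\delta.
\]

\section{Removing the separation condition}
\label{sec:gcd}
In \cite{Thoppe12}, condition \eqref{eq:sep} is an assumption supported by simulations. Formula \eqref{eq:M} shows when to expect it. The discriminant argument of Lemma~\ref{lem:regular}, applied to $P_1 \cdots P_N,$ shows that the $dN$ roots of this product are distinct for an open dense set of weights of full measure. Consider such weights.

If any two paths share at most one link, then $\gcd(R_i, R_{i'})$ is $1$ or the polynomial of the shared link, and \eqref{eq:sep} holds. This covers both networks simulated in \cite{Thoppe12}. Suppose instead that $d \geq 2$ and that two paths $i, i'$ share two links $j, k.$ Then $d - 1$ roots of $P_j$ and one root of $P_k$ define a spurious element of $\mathcal{M}_i \cap \mathcal{M}_{i'},$ and \eqref{eq:sep} fails.

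A different matching rule handles all $1$-identifiable networks. It borrows two standard devices: linear equations for the cofactors of a greatest common divisor (see, e.g., \cite{Usevich13, Zeng21}), and inversion over sets of paths ordered by inclusion, which is used for cumulants in \cite{Smith20}. Write $\mathbf{w} := (\mathbf{w}_1, \ldots, \mathbf{w}_N).$

\begin{theorem} \label{thm:gcd}
Let $A$ be $1$-identifiable. There is a real rational map $\Phi,$ depending only on $A,$ the rates and the sets $\tau_i,$ with the following property. If $P_1, \ldots, P_N$ are pairwise coprime, as they are for almost all $\mathbf{w},$ then $\Phi$ is defined at $\mathbf{v}$ and $\Phi(\mathbf{v}) = \mathbf{w}.$ In that case there is a $c > 0$ such that, for all sufficiently small $\delta > 0$ and all $L,$
\[
\Pr\{\Phi(\hat{\mathbf{v}}) \mbox{ is defined and } \|\Phi(\hat{\mathbf{v}}) - \mathbf{w}\| < \delta\} \geq 1 - 2De^{-cL\delta^2}.
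\]
\end{theorem}
\begin{proof}
The $R_i$ are affine functions of $\mathbf{v},$ by \eqref{eq:interp}. We compute the $P_j$ from them in order of decreasing $|\mathcal{G}_j|.$ Note that the quotient and remainder on division by a monic polynomial of fixed degree depend polynomially on the coefficients involved.

Fix a link $j$ and a path $g \in \mathcal{G}_j,$ and let $K := \{k : \mathcal{G}_k \supseteq \mathcal{G}_j\}$ be the set of links common to all paths through $j.$ By \eqref{eq:R} and coprimality,
\[
C := \gcd(R_i : i \in \mathcal{G}_j) = \prod_{k \in K} P_k.
\]
Let $U$ be a monic polynomial of the known degree $d(N_g - |K|).$ Then $R_g$ divides $UR_i$ for all $i \in \mathcal{G}_j$ if and only if it divides $UC.$ By comparing degrees, this happens if and only if $U = R_g/C.$ Requiring the remainders of the $UR_i$ modulo $R_g$ to vanish thus gives a real linear system $B\mathbf{u} = \mathbf{b},$ in the non-leading coefficients of $U,$ with exactly one solution. Hence $B$ has full column rank and $\mathbf{u} = (B^\top B)^{-1}B^\top \mathbf{b}.$ (If the degree is $0,$ simply take $U = 1.$) With this $U,$
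\[
P_j = \mbox{the quotient of } R_g \mbox{ on division by } U \prod_{k \in K \setminus \{j\}} P_k.
\]
By $1$-identifiability, each $k \in K \setminus \{j\}$ has $|\mathcal{G}_k| > |\mathcal{G}_j|,$ so $P_k$ is already known. Lemma~\ref{lem:encode} now gives $\mathbf{w}_j.$

Applied to arbitrary data, the same formulas define $\Phi.$ The only non-constant quantities they divide by are the determinants $\det(B^\top B),$ which are non-zero at $\mathbf{v}.$ So $\Phi$ is defined and Lipschitz near $\mathbf{v},$ and the bound follows from \eqref{eq:hoeffding} with $\epsilon$ proportional to $\delta.$ \qquad
\end{proof}

\section{Examples}
\label{sec:examples}
Both examples use the tree with paths $p_1 = \{1, 2\}$ and $p_2 = \{1, 3\},$ with $d = 2$ and rates $5, 3, 1.$ Thus $(z_1, z_2, z_3) = (-1/5, -1/3, -1).$

\begin{example}
Experiment~1 of \cite{Thoppe12} takes $\mathbf{w}_1 = (0.17, 0.80)$ and $\mathbf{w}_2 = (0.13, 0.47).$ To five decimals, $P_1$ has roots $-0.22327$ and $-0.97940,$ and $P_2$ has roots $-0.22645$ and $-0.72421.$ By \eqref{eq:M}, the elements of $\mathcal{M}_1$ correspond to the six pairs of these four numbers. Besides $\mathbf{w}_1$ and $\mathbf{w}_2,$ Lemma~\ref{lem:encode} gives, to three decimals,
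\[
(3.830, -2.841), \quad (0.193, 0.777), \quad (0.114, 0.484), \quad (0.006, -0.132).
\]
These are the four spurious solutions tabulated in that experiment.
\end{example}

\begin{example} \label{eg:ambiguous}
Choose distinct $a, a' \in (-1, -1/3)$ and distinct $b_1, b_2, b_3 \in (-1/3, -1/5),$ and let
\[
P_1 = (s - a)(s - b_1), \quad P_2 = (s - a')(s - b_2), \quad P_3 = (s - a')(s - b_3).
\]
Each $P_j$ has the sign of $Q'$ at every $z_k,$ so all weights are positive and we have three distinct GH distributions. Exchanging $a$ and $a'$ changes all three. Yet it preserves $R_1$ and $R_2,$ and hence the distributions of $Y_1$ and of $Y_2.$
\end{example}

\section{Discussion}
\label{sec:disc}
The EPS of a path is the factorization problem for a single monic polynomial. Consequently, the correctness of the DT scheme follows from interpolation, unique factorization, continuity of roots and Hoeffding's inequality, and its first phase needs only a univariate root finder. For a $1$-identifiable matrix and distinct weight vectors, recovery is possible under either the separation condition or pairwise coprimality. Example~\ref{eg:ambiguous} shows that some such hypothesis is unavoidable when only the marginal distributions of the paths are available. Like the analysis in \cite{Thoppe12}, ours takes the GH model \eqref{eq:GH} to be exact. The density of the GH class motivates that model, but we make no claim about the error for links outside it.

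\end{document}
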